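\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\xo}{x^{\circ}}
\newcommand{\lo}{\lambda^{\circ}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator*{\Argmin}{Argmin}

\title{Fully Composite Optimization\\ with a Near-Optimal Number of Gradients}
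\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many component gradients are needed to minimize a convex fully composite objective $F(f_1(x),\dots,f_n(x),x)$ over a compact convex set. The accelerated method of Vladarean, Doikov, Jaggi and Flammarion reaches accuracy $\varepsilon$ with $\cO(\varepsilon^{-1/2})$ Jacobians, that is, with $\cO(n\varepsilon^{-1/2})$ component gradients. We give a randomized method that needs only $\tO(n\varepsilon^{-1/3}+\sqrt n\,\varepsilon^{-1/2})$ component values and gradients. This matches known lower bounds up to logarithmic factors for all $n$ and $\varepsilon$. To our knowledge, the bound is new even for the maximum of $n$ smooth functions. The main tool is a corrected linearization, whose error is a small fraction of the functional residual and whose unknown part is a finite sum. The method is projection-free: when $F$ does not depend on $x$, it can be run with $\tO(\varepsilon^{-1}+n\varepsilon^{-1/2})$ expected calls to the standard linear minimization oracle.
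\end{abstract}

\section{Introduction}

Our subject is the fully composite problem
\begin{equation}\label{eq:main}
\varphi^\star=\min_{x\in\X}\Bigl[\varphi(x):=F(\ff(x),x)\Bigr].
\end{equation}
Here $\X\subset\R^d$ is a compact convex set of diameter at most $D$. The outer function $F$ is convex, monotone and known, and it need not be differentiable. The components of $\ff=(f_1,\dots,f_n)$ are smooth and convex, and evaluating them is the expensive operation.

\citet{vladarean2023} solve \eqref{eq:main} by linearizing $\ff$ inside $F$. Let $\mathbf L$ collect the Lipschitz constants of the gradients $\nabla f_i$, and put
\[
L:=\sup_{x\in\X}F(\mathbf L,x),\qquad \kappa:=LD^2/\varepsilon .
\]
Their main result (Theorem 4.1 and Corollary 5.1 there) finds an $\varepsilon$-solution with $\cO(\sqrt\kappa)$ Jacobians and $\cO(\kappa)$ calls to a modified linear minimization oracle (LMO),
\begin{equation}\label{eq:modified}
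\Argmin_{x\in\X}\bigl\{F(\mathbf Ax+b,x)+\la u,x\ra\bigr\}.
\end{equation}
The case $n=1$ shows that $\sqrt\kappa$ Jacobians can be necessary. However, a Jacobian consists of $n$ gradients, so the method evaluates $\cO(n\sqrt\kappa)$ of them. When $F$ is an average, sampling reduces this number to $\tO(n+\sqrt{n\kappa})$. For a non-differentiable $F$ it is not clear what to sample, since an arbitrarily small move can change which components matter.

We show that sampling helps for every outer function in the class, and we determine by how much in the worst case. The results are the following.
\begin{itemize}
\item We correct the linearized model by a weighted sum of the remainders of the $f_i$. After entropic smoothing of $F$, each minimization of this model halves the residual of a proximal problem, in a region whose size does not depend on the magnitude of the gradients (Theorem~\ref{thm:local}).
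\item We obtain an accelerated method that uses
\[
\tO\bigl(n\kappa^{1/3}+\sqrt{n\kappa}\bigr)
\]
component evaluations, all at feasible points (Theorem~\ref{thm:main}). Up to logarithms, this improves on $n\sqrt\kappa$ by the factor $\min\{\sqrt n,\kappa^{1/6}\}$, and it is optimal.
\item We implement the method with $\tO(\kappa+n\sqrt\kappa)$ expected calls to a linear oracle, which is the standard LMO when $F$ does not depend on $x$ (Corollary~\ref{cor:total}).
\end{itemize}
These are bounds on oracle complexity. Computations with stored Jacobians and stored oracle answers are not counted.

\paragraph{Related Work.}
The fully composite formulation is due to \citet{doikov2022}. The accelerated method of \citet{vladarean2023} extends Conditional Gradient Sliding \citep{lan2016} to it, and \citet{chayti2026} treat a noisy inner mapping. For saddle-point problems with a small dual block, \citet{fomin2026} reduce the number of gradients of the Lagrangian. In our setting one such gradient involves all $n$ components.

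The closest results concern $F(u)=\max_iu_i$, and Table~\ref{tab} lists them. The bound $\cO(n\varepsilon^{-1/2})$ is classical in this case \citep[Section 2.3]{nesterov2018}. \citet{carmon2021} applied ball-oracle acceleration \citep{monteiro2013,carmon2020} to the softmax, and \citet{carmonhausler2022} extended that approach to distributionally robust objectives. \citet{carmon2024} observed that linearizations determine the softmax weights up to constant factors on a ball of radius about $\sqrt{\varepsilon/L}$. They obtained $\tO(n\varepsilon^{-1/3}+\varepsilon^{-2})$ evaluations for components that are both smooth and Lipschitz. These upper bounds meet the lower bound only if $n$ is essentially constant or $n\gtrsim\varepsilon^{-5/3}$. We replace $\varepsilon^{-2}$ by $\sqrt n\,\varepsilon^{-1/2}$, remove the dependence on the Lipschitz constants of the $f_i$, and allow a general $F$. Unlike these works, we give no bound on the running time.

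Several of our tools are borrowed. The smoothing is that of \citet{nesterov2005}. The outer loop follows \citet{carmon2024}, with contraction as in \citet{doikov2020} and damping as in \citet{carmon2022}. The multilevel estimate of a proximal point comes from \citet{blanchet2015} and \citet{asi2021}. The finite-sum solver is a variant of the methods of \citet{allenzhu2017} and \citet{lan2019}. Our model can be viewed as a Hessian-free analogue of the composite quadratic model of \citet{fletcher1982}. The new step is the bound on its error relative to the residual, which leaves only the curvature of the components to be sampled.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Reference & Outer function & Evaluations & Access to $\X$\\
\midrule
\citet{vladarean2023} & general & $n\varepsilon^{-1/2}$ & $\varepsilon^{-1}$ calls to \eqref{eq:modified}\\
\citet{carmon2021}$^\dagger$ & max & $n\varepsilon^{-2/3}+\sqrt n\,\varepsilon^{-1}$ & projections\\
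\citet{carmon2024}$^\dagger$ & max & $n\varepsilon^{-1/3}+\varepsilon^{-2}$ & projections\\
\textbf{This work} & general & $n\varepsilon^{-1/3}+\sqrt n\,\varepsilon^{-1/2}$ & $\varepsilon^{-1}+n\varepsilon^{-1/2}$ calls to \eqref{eq:lmo}\\
\midrule
Lower bound (Section~\ref{sec:acc}) & max, average & $n\varepsilon^{-1/3}+\sqrt n\,\varepsilon^{-1/2}$ & unrestricted\\
\bottomrule
\end{tabular}
\caption{Complexities for smooth convex components with unit problem constants, omitting logarithms. Bounds marked $\dagger$ depend polynomially on the Lipschitz constant of the $f_i$.}
\label{tab}
\end{table}

\paragraph{Notation.}
The norm $\|\cdot\|$ is Euclidean, and $\nabla\ff(x)\in\R^{n\times d}$ is the Jacobian. A $\delta$-minimizer of a function is a point of $\X$ whose value exceeds the minimum over $\X$ by at most $\delta$. For $\lambda,\lambda'\in\R^n_+$ we write
\[
\Ent(\lambda)=-\sum_i\lambda_i\ln\lambda_i,\qquad H(\lambda,\lambda')=\sum_i\bigl(\sqrt{\lambda_i}-\sqrt{\lambda_i'}\bigr)^2 .
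\]
The symbol $\cO$ hides absolute constants, and $\tO$ also hides logarithmic factors.

\section{Problem Setup, Assumptions and Examples}\label{sec:setup}

We work in the convex setting of \citet{vladarean2023}. We are given a point $x_0\in\X$, the constants below and an accuracy $0<\varepsilon\le LD^2$.

\begin{assumption}\label{as:F}
The function $F:\R^n\times\X\to\R$ is jointly convex and lower semicontinuous. In its first argument it is nondecreasing and subhomogeneous, meaning that $F(tu,x)\le tF(u,x)$ for $t\ge1$.
\end{assumption}

\begin{assumption}\label{as:f}
Every $f_i$ is convex on $\X$, and $\nabla f_i$ is $L_i$-Lipschitz on $\X$ with $L_i>0$. The constant $L=\sup_{x\in\X}F(\mathbf L,x)$ is finite.
\end{assumption}

We use the first assumption through a dual representation of $F$.

\begin{lemma}\label{lem:dual}
There is a compact convex set $\Lambda\subset\{\lambda\in\R^n_+:\la\lambda,\mathbf L\ra\le L\}$ such that
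\[
F(u,x)=\max_{\lambda\in\Lambda}\bigl\{\la\lambda,u\ra+c(x,\lambda)\bigr\},\qquad c(x,\lambda):=\inf_{u\in\R^n}\bigl\{F(u,x)-\la\lambda,u\ra\bigr\}.
\]
On $\X\times\Lambda$ we have $0\le c(x,\lambda)\le F(0,x)$. The function $c$ is convex in $x$, and it is concave and upper semicontinuous in $\lambda$.
\end{lemma}

So that all minima are attained, we also assume that $c(\cdot,\lambda)$ is lower semicontinuous. This is automatic in the \emph{separable} case $F(u,x)=F_0(u)+\psi(x)$, where $c(x,\lambda)=\psi(x)-F_0^*(\lambda)$. All the examples of \citet{vladarean2023} are separable.

Multiplying $f_i$ by $L/L_i$ and $\lambda_i$ by $L_i/L$ does not change the problem. From now on we therefore suppose that
\begin{equation}\label{eq:normal}
L_1=\dots=L_n=L,\qquad \Lambda\subset\Bigl\{\lambda\in\R^n_+:\sum_i\lambda_i\le1\Bigr\}.
\end{equation}
Then $0\le\Ent\le\ln(n+1)$ on $\Lambda$. Hence the smoothed objective
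\[
\varphi_\tau(x):=\max_{\lambda\in\Lambda}\bigl\{\la\lambda,\ff(x)\ra+c(x,\lambda)+\tau\Ent(\lambda)\bigr\},\qquad \tau:=\frac{\varepsilon}{2\ln(n+1)},
\]
is convex and satisfies $\varphi\le\varphi_\tau\le\varphi+\varepsilon/2$.

An \emph{evaluation} returns $f_i(x)$ and $\nabla f_i(x)$ for one index $i$ and one point $x\in\X$. The \emph{linear oracle} takes $\lambda\in\Lambda$ and $u\in\R^d$, and returns a point of
\begin{equation}\label{eq:lmo}
\Argmin_{x\in\X}\bigl\{c(x,\lambda)+\la u,x\ra\bigr\}.
\end{equation}
For separable $F$ this is the special case $\mathbf A=0$ of \eqref{eq:modified}. If also $\psi=0$, it is the standard LMO.

\begin{example}
For $F(u,x)=\max_iu_i$ we have $L=\max_iL_i$ and $c=0$. Before rescaling, $\Lambda$ is the simplex. Any closed convex subset of the simplex gives a distributionally robust objective, such as the mean of the $k$ largest losses.
\end{example}

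\begin{example}
The function $F(u,x)=u_1+r\max\{0,u_2,\dots,u_n\}$ with $r>0$ is the exact penalty for the constraints $f_i(x)\le0$, $i\ge2$. Here $L=L_1+r\max_{i\ge2}L_i$.
\end{example}

\section{The Basic Step}\label{sec:basic}

Throughout the paper we use the parameters
\begin{equation}\label{eq:params}
T=\bigl\lceil137\,(LD^2/\tau)^{1/3}\bigr\rceil,\qquad J=\lceil\log_2T\rceil,\qquad \gamma=\frac1T,\qquad \ell=\gamma^2L,\qquad \rho^2=\frac{D^2}{T}.
\end{equation}
Fix $y\in\X$, a center $\bar x\in\R^d$ and $\mu>0$. Put
\[
\bg(x)=\ff\bigl((1-\gamma)y+\gamma x\bigr),\qquad \tilde c(x,\lambda)=(1-\gamma)c(y,\lambda)+\gamma c(x,\lambda)+\tau\Ent(\lambda).
\]
The \emph{local problem} is to minimize over $\X$ the function
\begin{equation}\label{eq:local}
\Phi_\mu(x)=\max_{\lambda\in\Lambda}\bigl\{\la\lambda,\bg(x)\ra+\tilde c(x,\lambda)\bigr\}+\frac\mu2\|x-\bar x\|^2 .
\end{equation}
Let $\lambda(x)$ be the unique maximizer in \eqref{eq:local}. Let $\xo$ be the minimizer of $\Phi_\mu$, and put $\Delta(x)=\Phi_\mu(x)-\Phi_\mu(\xo)$. We call $x\in\X$ \emph{$s$-accurate} if $\Delta(x)\le\mu s/2$. By strong convexity, such a point satisfies $\|x-\xo\|^2\le s$.

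\paragraph{Two Models.}
For $x,z\in\X$, all entries of the remainder
\[
\RR(x,z)=\bg(x)-\bg(z)-\nabla\bg(z)(x-z)
\]
lie in $[0,\frac\ell2\|x-z\|^2]$. The \emph{plain} and the \emph{corrected} linearizations at $z$ are
\begin{align*}
Q_z(x)&=\max_{\lambda\in\Lambda}\bigl\{\la\lambda,\bg(z)+\nabla\bg(z)(x-z)\ra+\tilde c(x,\lambda)\bigr\}+\frac\mu2\|x-\bar x\|^2,\\
P_z(x)&=Q_z(x)+\la\lambda(z),\RR(x,z)\ra .
\end{align*}
Both are $\mu$-strongly convex. One Jacobian determines $Q_z$, and the correction is a sum of smooth convex functions with fixed weights. The plain model is adequate when the regularization dominates the curvature.

\begin{lemma}\label{lem:plain}
Let $\mu\ge12\ell$, $z\in\X$ and $\|z-\xo\|^2\le s$. Then every $(\mu s/8)$-minimizer of $Q_z$ is $(s/2)$-accurate.
\end{lemma}

The corrected model needs no lower bound on $\mu$.

\begin{theorem}\label{thm:local}
Let $z$ be $s$-accurate, where $0<\ell s\le\tau/80000$. Then every $(\mu s/8)$-minimizer of $P_z$ is $(s/2)$-accurate. Moreover, $P_z(z)-\min_{\X}P_z\le\mu s$.
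\end{theorem}

The multiplier $\lambda(x)$ can vary arbitrarily in the region concerned, because the gradients can be arbitrarily large. The proof does not need it to be stable there. The error of $P_z$ is an inner product of a change of multipliers with a vector of remainders. The residual $\Delta$ controls the first factor through the entropy, and the second through the convexity of the components.

\paragraph{Minimizing the Corrected Model.}
Every auxiliary problem we meet has an explicitly known objective of the form
\begin{equation}\label{eq:Q}
Q(x)=\max_{\lambda\in\Lambda}\bigl\{\zeta c(x,\lambda)+h(x,\lambda)\bigr\},\qquad h(x,\lambda)=\frac\beta2\|x\|^2+\la\mathbf A^{\!\top}\lambda+u,x\ra+h_0(\lambda),
\end{equation}
where $\zeta,\beta>0$ and $h_0$ is bounded, concave and upper semicontinuous. We write $\mathrm{InexactProx}(Q,\eta)$ for a procedure that returns two points $\tilde x,x^+\in\X$ with
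\begin{equation}\label{eq:prox}
Q(\tilde x)+\frac\beta2\|x-x^+\|^2\le Q(x)+\eta\qquad\text{for all }x\in\X .
\end{equation}
The exact minimizer, taken twice, qualifies. The procedure makes no evaluations of $\ff$. We call $\beta D^2/\eta$ the \emph{load} of the call, and we give a projection-free implementation in Section~\ref{sec:prox}.

Algorithm~\ref{alg:refine} samples the correction and keeps $Q_z$ inside the subproblem. To make $p=\lambda(z)$ a probability vector, we add an index $0$ with $g_0\equiv0$ and $p_0=1-\sum_{i\ge1}p_i$.

\begin{algorithm}[ht]
\caption{$\mathrm{Refine}(z,s)$}\label{alg:refine}
\begin{algorithmic}
\STATE Compute $\bg(z)$, $\nabla\bg(z)$ and $p=\lambda(z)$. Let $G=\la p,\RR(\cdot,z)\ra$.
\STATE Set $\alpha=\min\{\frac12,\sqrt{\mu/\ell}\}$, $N=\lceil128/\alpha\rceil$, $m=\lceil\sqrt n\rceil+1$, $\eta=\frac{\mu s}{64}$, $\nu=\max\{1,\lceil\ln\frac{\ell D^2}{\alpha\eta}\rceil\}$.
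\FOR{each of $4J$ independent runs}
\STATE Set $u_0=v_0=z$.
\FOR{$t=1,\dots,N$}
\STATE If $t\equiv1\pmod m$, set $\tilde u=\frac1m\sum_{j=t-m}^{t-1}u_j$ (or $\tilde u=z$ if $t=1$) and compute $\nabla G(\tilde u)$.
\STATE Set $q_t=(1-\alpha-\frac1m)u_{t-1}+\frac1m\tilde u+\alpha v_{t-1}$.
\STATE Draw $\nu m$ independent indices $i\sim p$ and set $d_t=\nabla G(\tilde u)+\frac1{\nu m}\sum_i\bigl(\nabla g_i(q_t)-\nabla g_i(\tilde u)\bigr)$.
\STATE Compute $(\tilde v_t,v_t)=\mathrm{InexactProx}\bigl(Q_z+\la d_t,\cdot\ra+\ell\alpha\|\cdot-v_{t-1}\|^2,\ \eta\bigr)$.
\STATE Set $u_t=q_t+\alpha(\tilde v_t-v_{t-1})$.
\ENDFOR
\STATE Record $\frac1N\sum_{t=1}^Nu_t$.
\ENDFOR
\RETURN the recorded point with the smallest value of $P_z$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:refine}
Under the hypotheses of Theorem~\ref{thm:local}, the output of $\mathrm{Refine}(z,s)$ is $(s/2)$-accurate with probability at least $1-2^{-4J}$. On any input, the procedure makes $\cO(J(n+\nu\sqrt n/\alpha))$ evaluations and $\cO(J/\alpha)$ calls to $\mathrm{InexactProx}$, of total load $\cO(J(1+\ell/\mu)D^2/s)$.
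\end{proposition}

\section{The Accelerated Method}\label{sec:acc}

Each iteration of Algorithm~\ref{alg:main} begins with a value of $\mu$ for which Lemma~\ref{lem:plain} applies. It then halves $\mu$ while the solution stays near the center, which keeps the iterates in the range of Theorem~\ref{thm:local}. The next center is a nearly unbiased estimate of the local solution. This estimate spares us from solving every local problem to high accuracy, which would be expensive in linear oracle calls. We put
\[
\sigma^2=2^{-\lceil2\log_2(60J)\rceil}\rho^2 .
\]

\begin{algorithm}[ht]
\caption{Accelerated Method with Corrected Linearizations}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $A_0=1/(2L)$. Using InexactProx, find an $(LD^2/2)$-minimizer $y_0$ of
\[
\max_{\lambda\in\Lambda}\bigl\{\la\lambda,\ff(x_0)+\nabla\ff(x_0)(x-x_0)\ra+c(x,\lambda)+\tau\Ent(\lambda)\bigr\}+\tfrac L2\|x-x_0\|^2 .
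\]
\FOR{$k=0,\dots,15TJ-1$, as long as $A_k<24D^2/\varepsilon$}
\STATE Consider the local problem with $y=y_k$ and $\bar x=x_k$. Set $\mu_{\min}=(1-\gamma)/A_k$ and $z=x_0$.
\STATE Let $\mu$ be the smallest of $\mu_{\min},2\mu_{\min},4\mu_{\min},\dots$ that is at least $12\ell$.
\STATE For $s=2^J\rho^2,\dots,4\rho^2,2\rho^2$, replace $z$ by the first output of $\mathrm{InexactProx}(Q_z,\mu s/8)$.\label{ln:plain}
\WHILE{$\mu>\mu_{\min}$ and $\|z-x_k\|<2\rho$}
\STATE Halve $\mu$. For $s=32\rho^2,16\rho^2,\dots,2\rho^2$, replace $z$ by $\mathrm{Refine}(z,s)$.
\ENDWHILE
\STATE For $s=\rho^2,\rho^2/2,\dots,2\sigma^2$, replace $z$ by $\mathrm{Refine}(z,s)$. Set $w_{-1}=w_0=z$.\label{ln:polish}
\STATE Draw $j\in\{0,\dots,J\}$ with $\Pr(j=i)=2^{-i}$ for $i\ge1$ and $\Pr(j=0)=2^{-J}$.
\STATE For $i=1,\dots,j$, compute $w_i=\mathrm{Refine}(w_{i-1},2^{1-i}\sigma^2)$.\label{ln:levels}
\STATE Let $x_{k+1}$ be the projection of $w_0+2^j(w_j-w_{j-1})$ onto the ball $\{x:\|x-x_0\|\le D\}$.
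\STATE Set $A_{k+1}=A_k+\gamma/\mu$ and $y_{k+1}=\bigl(A_ky_k+(\gamma/\mu)w_0\bigr)/A_{k+1}$.
\ENDFOR
\RETURN the last point $\hat y$ of the sequence $(y_k)$.
\end{algorithmic}
\end{algorithm}

The centers $x_k$ can leave $\X$, but $\ff$ is evaluated only at points of $\X$. Our main result is the following.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:setup}, Algorithm~\ref{alg:main} returns $\hat y\in\X$ such that $\varphi(\hat y)-\varphi^\star\le\varepsilon$ with probability at least $3/4$. The number of evaluations is always at most
\[
\cO\bigl(nTJ^3+\sqrt n\,T^{3/2}J^4\bigr)\;=\;\tO\biggl(n\Bigl(\frac{LD^2}{\varepsilon}\Bigr)^{1/3}+\sqrt{\frac{nLD^2}{\varepsilon}}\biggr),
\]
where the hidden logarithms involve only $n$ and $\kappa$. The method makes $\cO(T^{3/2}J^3)=\tO(\sqrt\kappa)$ calls to $\mathrm{InexactProx}$, and their expected total load is $\cO(T^3J^5)=\tO(\kappa)$.
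\end{theorem}

In terms of rates, a budget equivalent to $k$ Jacobians gives the accuracy $\tO\bigl(LD^2(k^{-3}+n^{-1}k^{-2})\bigr)$ in place of $\cO(LD^2k^{-2})$. Taking the best of $\cO(\log(1/\delta))$ runs lowers the failure probability to $\delta$. Since $\varphi(y_0)-\varphi^\star\le2LD^2$, including $y_0$ among the candidates also gives a guarantee in expectation at a logarithmic cost.

\paragraph{Optimality.}
Let $\X$ be a Euclidean ball of diameter $D$ in sufficiently high dimension. Let the $n\ge2$ components be convex and $L$-smooth, and let $\kappa$ exceed an absolute constant. Two lower bounds are known.
\begin{itemize}
\item For $F(u)=\frac1n\sum_iu_i$, a randomized method needs $\Omega(\sqrt{n\kappa})$ evaluations to reach expected error $\varepsilon$. A deterministic method needs $\Omega(n\sqrt\kappa)$ \citep{woodworth2016}.
\item For $F(u)=\max_iu_i$ and $n\ge\kappa^{1/3}$, a randomized method needs $\Omega(n\kappa^{1/3})$ evaluations to reach error $\varepsilon$ with probability above $1/2$ \citep{carmon2021}.
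\end{itemize}
Both outer functions satisfy Assumption~\ref{as:F}, and $\sqrt{n\kappa}\ge n\kappa^{1/3}$ when $n\le\kappa^{1/3}$. Hence the number of evaluations in Theorem~\ref{thm:main} is optimal for the class up to logarithms, and randomization is necessary to attain it.

\section{Solving the Proximal Subproblem}\label{sec:prox}

It remains to achieve \eqref{eq:prox} with the linear oracle \eqref{eq:lmo}. We combine the fully corrective Frank--Wolfe method with a center-of-gravity argument in the multipliers. For a finite set $V\subset\X$ and a probability vector $a$ on $V$, put
\[
\Psi(a,\lambda)=\zeta\sum_{v\in V}a_vc(v,\lambda)+h\Bigl(\sum_{v\in V}a_vv,\lambda\Bigr),\qquad M_V(\lambda)=\min_a\Psi(a,\lambda).
\]
By strong convexity, all minimizing weights give the same point $w_\lambda=\sum_va_vv$. Define
\[
d_\lambda=\nabla_xh(w_\lambda,\lambda),\qquad b_\lambda=\min_{v\in V}\bigl\{\zeta c(v,\lambda)+\la d_\lambda,v\ra\bigr\}.
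\]
Let $B\ge\eta$ bound the oscillation (supremum minus infimum) of $\zeta c+h$ on $\X\times\Lambda$. Integrals over $\Lambda$ refer to the uniform probability measure on $\Lambda$ in its affine hull.

\begin{algorithm}[ht]
\caption{$\mathrm{InexactProx}(Q,\eta)$}\label{alg:prox}
\begin{algorithmic}
\STATE Set $V=\{x_0\}$ and $S=\lceil\log_2(2B/\eta)\rceil$.
\FOR{$j=1,\dots,S$}
\STATE Set $\eta_j=2^{S-j}\eta$ and $\theta_j=\eta_j/(24n+96\beta D^2/\eta_j)$.
\REPEAT
\STATE Let $\pi$ have density proportional to $e^{M_V/\theta_j}$ on $\Lambda$. Set $\bar\lambda=\E_\pi\lambda$ and $\bar d=\E_\pi d_\lambda$.
\STATE Call \eqref{eq:lmo} to find $v^+\in\Argmin_{x\in\X}\{\zeta c(x,\bar\lambda)+\la\bar d,x\ra\}$.
\STATE Set $\Gamma=\E_\pi b_\lambda-\zeta c(v^+,\bar\lambda)-\la\bar d,v^+\ra$. If $\Gamma>\eta_j/2$, add $v^+$ to $V$.
\UNTIL{$\Gamma\le\eta_j/2$}
\ENDFOR
\RETURN $\tilde x=\sum_va_vv$, where $a$ minimizes $\max_\lambda\Psi(a,\lambda)$, and $x^+=\E_\pi w_\lambda$.
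\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:prox}
Algorithm~\ref{alg:prox} achieves \eqref{eq:prox} with $\cO\bigl(\beta D^2/\eta+n\log(2B/\eta)\bigr)$ calls to \eqref{eq:lmo}.
\end{proposition}

Combining this with Theorem~\ref{thm:main} gives the total cost of the method.

\begin{corollary}\label{cor:total}
The guarantee and the evaluation bound of Theorem~\ref{thm:main} can be attained in either of the following ways.
\begin{enumerate}
\item[(a)] Let $W\ge LD^2$ be a known bound on the oscillation of $\la\lambda,\ff(x)\ra+c(x,\lambda)$ on $\X\times\Lambda$. Then the expected number of calls to \eqref{eq:lmo} is
\[
\cO\bigl(T^3J^5+nT^{3/2}J^3\log(TW/\varepsilon)\bigr)=\tO\bigl(\kappa+n\sqrt\kappa\bigr).
\]
\item[(b)] Suppose that $F$ does not depend on $x$, and that \eqref{eq:modified} is available for the smoothed outer function $F_\tau(u)=\max_{\lambda\in\Lambda}\{\la\lambda,u\ra+c(\lambda)+\tau\Ent(\lambda)\}$. Then the expected number of calls to this oracle is $\tO(\kappa)$, for every $n$.
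\end{enumerate}
\end{corollary}

For separable $F$ and $n\le\sqrt\kappa$, part (a) matches the number of subproblem calls of \citet{vladarean2023} up to logarithms, and it uses only the case $\mathbf A=0$ of their oracle. At $n=\sqrt\kappa$, for instance, the number of evaluations drops from $\cO(\kappa)$ to $\tO(\kappa^{5/6})$. For larger $n$ we use either more calls to this weaker oracle or the smoothed oracle of part (b). We do not prove that $\tO(\kappa)$ calls to \eqref{eq:modified} for $F$ itself suffice in that range.

\section{Conclusion}

Up to logarithms, convex fully composite problems require $n\kappa^{1/3}+\sqrt{n\kappa}$ component evaluations in the worst case, and this number can be attained without projecting onto $\X$. The reason is that, locally, a non-differentiable composition is well approximated by a known convex function plus a finite sum. We have not optimized the constants or the logarithms, and we make no claim about practical speed. It remains open whether the arithmetic cost can be reduced in the same proportion, and whether $\tO(\kappa)$ calls to the unsmoothed oracle \eqref{eq:modified} are compatible with this number of evaluations for all $n$.

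\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:dual}}

Let $\Lambda_x=\{\lambda:\la\lambda,u\ra\le F(u,x)\text{ for all }u\}$. This set is closed and convex, and testing the vectors $\pm e_i$ shows that it is bounded. Suppose that $\la\lambda,\cdot\ra+b$ is an affine minorant of $F(\cdot,x)$. Then $t\la\lambda,u\ra+b\le tF(u,x)$ for all $t\ge1$, so $\lambda\in\Lambda_x$. A finite convex function is the maximum of its affine minorants. This gives the representation with $\Lambda_x$ in place of $\Lambda$.

Next let $x,x'\in\X$, $t\ge1$ and $r\in(0,1)$. Convexity and subhomogeneity give
\[
F\bigl(tu,(1-r)x+rx'\bigr)\le(1-r)F(0,x)+rF(tu/r,x')\le(1-r)F(0,x)+tF(u,x').
\]
Letting $r\to0$ and using lower semicontinuity, we get $F(tu,x)\le F(0,x)+tF(u,x')$. Dividing by $t\to\infty$ shows that $\Lambda_x\subset\Lambda_{x'}$. Hence $\Lambda=\Lambda_x$ does not depend on $x$.

For $\lambda\in\Lambda$ we have $\la\lambda,\mathbf L\ra\le L$ by definition. By monotonicity, $-t\lambda_i\le F(-te_i,x)\le F(0,x)$ for all $t>0$, so $\lambda_i\ge0$. The bounds on $c$ follow from the definitions. Finally, $c$ is a partial infimum of a function that is convex in $(u,x)$, and it is an infimum of affine functions of $\lambda$. \qed

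\subsection{Proof of Lemma~\ref{lem:plain}}

By \eqref{eq:normal}, $Q_z\le\Phi_\mu\le Q_z+\frac\ell2\|\cdot-z\|^2$. A $(\mu s/8)$-minimizer $x$ of $Q_z$ therefore satisfies
\[
\Delta(x)\le\frac{\mu s}8+\frac\ell2\|x-z\|^2\le\frac{\mu s}8+\ell\|x-\xo\|^2+\ell s\le\frac{\mu s}8+\frac{\Delta(x)}6+\frac{\mu s}{12}.
\]
Rearranging gives $\Delta(x)\le\mu s/4$. \qed

\subsection{Proof of Theorem~\ref{thm:local}}

Let $\mathcal S(x,\lambda)=\la\lambda,\bg(x)\ra+\tilde c(x,\lambda)+\frac\mu2\|x-\bar x\|^2$, $\lo=\lambda(\xo)$ and $p=\lambda(z)$. Then
\begin{equation}\label{eq:Pmax}
P_z(x)=\max_{\lambda\in\Lambda}\bigl\{\mathcal S(x,\lambda)+\la p-\lambda,\RR(x,z)\ra\bigr\}.
\end{equation}

\emph{Step 1: what the residual controls.}
The function $\mathcal S(x,\cdot)-\tau\Ent$ is concave. The optimality condition for $\lambda(x)$ thus gives, for all $\lambda\in\Lambda$,
\begin{equation}\label{eq:hell}
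\Phi_\mu(x)-\mathcal S(x,\lambda)\ge\tau\sum_i\Bigl(\lambda_i\ln\frac{\lambda_i}{\lambda_i(x)}-\lambda_i+\lambda_i(x)\Bigr)\ge\tau H(\lambda,\lambda(x)).
\end{equation}
A coordinate with $\lambda_i(x)=0$ vanishes on all of $\Lambda$, because the entropy has infinite slope at zero, and such coordinates are omitted. The second inequality follows from $\ln t\ge2(1-t^{-1/2})$.

By the minimax theorem, $\mathcal S$ has a saddle point on $\X\times\Lambda$. By uniqueness this point is $(\xo,\lo)$. So $\xo$ minimizes $\mathcal S(\cdot,\lo)$, and its optimality condition gives $\mathcal S(x,\lo)\ge\Phi_\mu(\xo)+\la\lo,\RR(x,\xo)\ra$. Together with \eqref{eq:hell}, this yields
\begin{equation}\label{eq:control}
\Delta(x)\ge\tau H(\lambda(x),\lo)+\la\lo,\RR(x,\xo)\ra\qquad\text{for all }x\in\X .
\end{equation}

\emph{Step 2: the squared remainders.}
Put $\omega=1/200$ and $b=\omega^2\tau$. In Steps 2 and 3, let $x\in\X$ satisfy $\|x-\xo\|^2\le s$. Then $\frac\ell2\|x-z\|^2\le2\ell s\le b$, so $0\le R_i(x,z)\le b$.

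Fix $i$ and let $r=R_i(\cdot,\xo)$. This function is nonnegative on $\X$, and it differs from $g_i$ by an affine function. For $t\in(0,1]$ we have
\[
0\le r\bigl(z+t(x-z)\bigr)\le r(z)+t\la\nabla r(z),x-z\ra+t^2b .
\]
It follows that
\[
R_i(x,z)=r(x)-r(z)-\la\nabla r(z),x-z\ra\le r(x)+r(z)/t+tb .
\]
If $0<r(z)\le b$, take $t=\sqrt{r(z)/b}$. If $r(z)=0$, let $t\to0$. In both cases $R_i(x,z)\le r(x)+2\sqrt{b\,r(z)}$. This also holds if $r(z)>b$, since $R_i(x,z)\le b$. For the same reason we may replace $r(x)$ by $\min\{r(x),b\}\le\sqrt{b\,r(x)}$. Squaring gives $R_i(x,z)^2\le2b\,r(x)+8b\,r(z)$. By \eqref{eq:control},
\begin{equation}\label{eq:square}
\sum_i\lo_iR_i(x,z)^2\le b\bigl(2\Delta(x)+8\Delta(z)\bigr).
\end{equation}

\emph{Step 3: the error of the model.}
For $\lambda\in\Lambda$ let $\delta_i=\sqrt{\lambda_i}-\sqrt{\lo_i}$, so that $\lambda_i-\lo_i=\delta_i^2+2\delta_i\sqrt{\lo_i}$. Young's inequality and \eqref{eq:square} give
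\begin{align}
|\la\lambda-\lo,\RR(x,z)\ra|&\le(b+\omega\tau)H(\lambda,\lo)+\frac1{\omega\tau}\sum_i\lo_iR_i(x,z)^2\notag\\
&\le\omega\bigl(2\tau H(\lambda,\lo)+2\Delta(x)+8\Delta(z)\bigr).\label{eq:cross}
\end{align}
Take $\lambda=\lambda(x)$ in \eqref{eq:Pmax}. Apply \eqref{eq:cross} to $\lambda(x)$ and to $p$, and bound the two values of $H$ by \eqref{eq:control}. The result is
\begin{equation}\label{eq:Plow}
P_z(x)\ge\Phi_\mu(x)-\omega\bigl(6\Delta(x)+18\Delta(z)\bigr).
\end{equation}
At the point $\xo$ we have $\Delta(\xo)=0$. Here \eqref{eq:Pmax}, \eqref{eq:hell} and \eqref{eq:cross} give
\begin{align}
P_z(\xo)&\le\Phi_\mu(\xo)+\max_{\lambda\in\Lambda}\bigl\{(2\omega-1)\tau H(\lambda,\lo)\bigr\}+2\omega\tau H(p,\lo)+16\omega\Delta(z)\notag\\
&\le\Phi_\mu(\xo)+18\omega\Delta(z).\label{eq:Pup}
\end{align}

\emph{Step 4: localization.}
The set $C=\{x\in\X:P_z(x)\le P_z(\xo)+\mu s/8\}$ is convex. It contains $\xo$ and all $(\mu s/8)$-minimizers of $P_z$. If $x\in C$ and $\|x-\xo\|^2\le s$, then \eqref{eq:Plow} and \eqref{eq:Pup} give
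\[
0.97\,\Delta(x)\le\frac{\mu s}8+36\omega\Delta(z)\le0.215\,\mu s .
\]
Hence $\Delta(x)\le\mu s/4$, and so $\|x-\xo\|^2\le s/2$. In particular, no point of $C$ is at distance exactly $\sqrt s$ from $\xo$. By convexity, no point of $C$ is farther away either. Thus every point of $C$ is $(s/2)$-accurate.

Finally, \eqref{eq:Plow} applies to the minimizer of $P_z$ and gives $\min_\X P_z\ge\Phi_\mu(\xo)-18\omega\Delta(z)$. Since $P_z(z)=\Phi_\mu(z)$, we get $P_z(z)-\min_\X P_z\le2\Delta(z)\le\mu s$. \qed

\subsection{Proof of Proposition~\ref{prop:refine}}

The usual variance bound relies on convexity and smoothness on all of $\R^d$. The following substitute needs them only on $\X$. Let $\Pi$ be the orthogonal projection onto the linear span of $\X-\X$.

\begin{lemma}\label{lem:coco}
For all $u,q\in\X$, all $i$ and all $\nu>0$,
\[
\bigl\|\Pi\bigl(\nabla g_i(u)-\nabla g_i(q)\bigr)\bigr\|^2\le2\nu\ell R_i(u,q)+2e^{-2\nu}\ell^2D^2 .
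\]
\end{lemma}

\begin{proof}
We work in the affine hull of $\X$. By continuity we may take $u$ and $q$ in the relative interior. By mollification we may assume that $g_i$ is twice continuously differentiable near the segment joining them. Let $v=u-q$, and let $\mathbf H_t$ be the Hessian at $q+tv$. Since $0\preceq\mathbf H_t\preceq\ell I$, we have $\|\mathbf H_tv\|^2\le\ell\la\mathbf H_tv,v\ra$. With $t_0=1-e^{-\nu}$, the Cauchy--Schwarz inequality gives
\[
\Bigl\|\int_0^{t_0}\mathbf H_tv\,dt\Bigr\|^2\le\int_0^{t_0}\frac{dt}{1-t}\cdot\ell\int_0^1(1-t)\la\mathbf H_tv,v\ra\,dt=\nu\ell R_i(u,q).
\]
The integral of $\mathbf H_tv$ over $[t_0,1]$ has norm at most $e^{-\nu}\ell D$. The two integrals add up to the difference of the gradients.
\end{proof}

Consider one run. The points $q_t$, $u_t$ and $\tilde u$ are convex combinations of points of $\X$. Let $x^P$ minimize $P_z=Q_z+G$, and put $e(x)=P_z(x)-P_z(x^P)\ge0$. At step $t$, let $l$ be the linearization of $G$ at $q_t$, and let $\xi=\Pi(d_t-\nabla G(q_t))$. Conditionally on the past, $\E\xi=0$. By Lemma~\ref{lem:coco} and the choice of $\nu$,
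\begin{equation}\label{eq:var}
\frac{\E\|\xi\|^2}{2\ell}\le\frac1m\la p,\RR(\tilde u,q_t)\ra+\alpha\eta .
\end{equation}

The function $G$ is convex and $\ell$-smooth, and $G(\tilde u)-l(\tilde u)=\la p,\RR(\tilde u,q_t)\ra$. Using the convexity of $l+Q_z$, we get
\begin{align*}
P_z(u_t)\le{}&\Bigl(1-\alpha-\frac1m\Bigr)P_z(u_{t-1})+\frac1m\Bigl(P_z(\tilde u)-\la p,\RR(\tilde u,q_t)\ra\Bigr)\\
&+\alpha(l+Q_z)(\tilde v_t)+\frac{\ell\alpha^2}2\|\tilde v_t-v_{t-1}\|^2 .
\end{align*}
Inequality \eqref{eq:prox} at $x=x^P$, with $\beta=\mu+2\ell\alpha$, gives
\[
(l+Q_z)(\tilde v_t)\le P_z(x^P)+\la\xi,x^P-\tilde v_t\ra+\ell\alpha\bigl(\|x^P-v_{t-1}\|^2-\|x^P-v_t\|^2-\|\tilde v_t-v_{t-1}\|^2\bigr)+\eta .
\]
The term $\la\xi,x^P-v_{t-1}\ra$ has mean zero, and
\[
\alpha\la\xi,v_{t-1}-\tilde v_t\ra\le\frac{\|\xi\|^2}{2\ell}+\frac{\ell\alpha^2}2\|\tilde v_t-v_{t-1}\|^2 .
\]
We combine these three inequalities with \eqref{eq:var} and obtain
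\[
\E e(u_t)\le\Bigl(1-\alpha-\frac1m\Bigr)\E e(u_{t-1})+\frac1m\E e(\tilde u)+\ell\alpha^2\,\E\bigl(\|x^P-v_{t-1}\|^2-\|x^P-v_t\|^2\bigr)+2\alpha\eta .
\]

Let $\Sigma=\sum_{t=1}^N\E e(u_t)$. Each point $\tilde u$ is used at most $m$ times, and it is either $z$ or the average of the preceding $m$ iterates. By convexity, the terms $\frac1m\E e(\tilde u)$ sum to at most $e(z)+\Sigma/m$. Also $\ell\alpha^2\|x^P-z\|^2\le\mu\|x^P-z\|^2\le2e(z)$. Summing over $t$ therefore gives
\[
\alpha\Sigma\le4e(z)+2N\alpha\eta .
\]
By Theorem~\ref{thm:local}, $e(z)\le\mu s$. So the expected residual of the recorded point is at most
\[
\frac{\Sigma}{N}\le\frac{4\mu s}{128}+\frac{\mu s}{32}=\frac{\mu s}{16}.
\]
By Markov's inequality, this point is a $(\mu s/8)$-minimizer of $P_z$ with probability at least $1/2$. The best of $4J$ runs is one with probability at least $1-2^{-4J}$, and then Theorem~\ref{thm:local} applies.

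A run makes at most $n\lceil N/m\rceil+2\nu mN+n$ evaluations, including those for the value of $P_z$. It makes $N=\cO(1/\alpha)$ calls to InexactProx, each of load $64(1+2\alpha\ell/\mu)D^2/s$. Since $1/\alpha\le2+\sqrt{\ell/\mu}$, the stated counts follow. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The parameters \eqref{eq:params} satisfy
\begin{equation}\label{eq:facts}
T\ge137,\qquad J\ge8,\qquad T^3\ge48\kappa,\qquad 32\ell\rho^2=\frac{32LD^2}{T^3}\le\frac{\tau}{80000},\qquad \sigma\le\frac{\rho}{60J}.
\end{equation}
In every iteration $\mu\ge\mu_{\min}\ge\varepsilon/(48D^2)$, so $\ell/\mu\le48\kappa/T^2\le T$.

\emph{Step 1: the cost.}
The initial ratio $\mu/\mu_{\min}$ is at most $24T$, so $\mu$ is halved at most $2J$ times in an iteration. Line~\ref{ln:polish} makes at most $3J$ calls to Refine, and line~\ref{ln:levels} at most $J$. An iteration thus makes at most $14J$ such calls, and the whole method at most $210TJ^2$.

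In each call, $1/\alpha=\cO(\sqrt T)$ and $s\ge2^{-J}\sigma^2$, so $\nu=\cO(J)$. By Proposition~\ref{prop:refine}, a call makes $\cO(nJ+\sqrt{nT}J^2)$ evaluations and $\cO(\sqrt TJ)$ calls to InexactProx. Line~\ref{ln:plain} adds $nJ$ evaluations and $J$ calls per iteration, of total load $\cO(T)$. This proves the two deterministic counts.

The point $w_i$ is computed with probability at most $2^{1-i}$. So in one iteration the expected sum of $D^2/s$ over the calls to Refine is $\cO(JT+JD^2/\sigma^2)=\cO(TJ^3)$. By Proposition~\ref{prop:refine}, the expected load is $\cO(T^2J^4)$ per iteration and $\cO(T^3J^5)$ in total.

\emph{Step 2: the local problems are solved correctly.}
Consider an idealized process in which any output of $\mathrm{Refine}(z,s)$ that is not $(s/2)$-accurate is replaced by $\xo$. We check that every call to Refine in this process meets the hypotheses of Theorem~\ref{thm:local}. The bound on $\ell s$ follows from \eqref{eq:facts}, because $s\le32\rho^2$.

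We have $\|x_0-\xo\|^2\le D^2\le2^J\rho^2$. So by Lemma~\ref{lem:plain}, $z$ is $\rho^2$-accurate after line~\ref{ln:plain}. Now suppose that $z$ is $\rho^2$-accurate for $\Phi_\mu$ and that $\|z-x_k\|<2\rho$. Then $\|\xo-x_k\|\le3\rho$, and for every $x\in\X$,
\[
\Phi_{\mu/2}(x)\ge\Phi_\mu(\xo)+\frac\mu2\|x-\xo\|^2-\frac\mu4\|x-x_k\|^2\ge\Phi_\mu(\xo)-\frac\mu2\|\xo-x_k\|^2\ge\Phi_\mu(\xo)-\frac92\mu\rho^2 .
\]
Moreover $\Phi_{\mu/2}(z)\le\Phi_\mu(z)\le\Phi_\mu(\xo)+\mu\rho^2/2$. Hence $z$ is $20\rho^2$-accurate for $\Phi_{\mu/2}$, and the next five calls make it $\rho^2$-accurate again. Lines~\ref{ln:polish} and~\ref{ln:levels} then produce points $w_i$ that are $2^{-i}\sigma^2$-accurate.

By Proposition~\ref{prop:refine}, the probability that a replacement ever occurs is at most $210TJ^2\,2^{-4J}\le1/8$. Outside this event the idealized process coincides with the algorithm. It remains to show that the idealized process succeeds with probability at least $7/8$.

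\emph{Step 3: one iteration.}
Let $x^\star$ minimize $\varphi_\tau$ on $\X$, and now put $e(x)=\varphi_\tau(x)-\varphi_\tau(x^\star)$. Let $\mu$ and $\xo$ refer to the final local problem of iteration $k$. The convexity of $c(\cdot,\lambda)$ and of the $f_i$ gives, for $x\in\X$,
\[
\varphi_\tau\bigl((1-\gamma)y_k+\gamma x\bigr)\le\Phi_\mu(x)-\frac\mu2\|x-x_k\|^2\le(1-\gamma)\varphi_\tau(y_k)+\gamma\varphi_\tau(x).
\]
By strong convexity, $\Phi_\mu(w_0)\le\Phi_\mu(x^\star)-\frac\mu2\|x^\star-\xo\|^2+\frac\mu2\sigma^2$. With $y'=(1-\gamma)y_k+\gamma w_0$, these facts give
\[
\frac{e(y')}\mu+\frac12\|\xo-x^\star\|^2+\frac12\|w_0-x_k\|^2\le\frac{1-\gamma}\mu e(y_k)+\frac12\|x_k-x^\star\|^2+\frac{\sigma^2}2 .
\]
We have $A_{k+1}y_{k+1}=(A_k-\frac{1-\gamma}\mu)y_k+\frac1\mu y'$. The two coefficients sum to $A_{k+1}$, and they are nonnegative because $\mu\ge\mu_{\min}$. By convexity,
\begin{equation}\label{eq:onestep}
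A_{k+1}e(y_{k+1})+\frac12\|\xo-x^\star\|^2+\frac12\|w_0-x_k\|^2\le A_ke(y_k)+\frac12\|x_k-x^\star\|^2+\frac{\sigma^2}2 .
\end{equation}

Next we replace $\xo$ by $x_{k+1}$. The distribution of the process does not change if all of $w_1,\dots,w_J$ are generated before $j$ is drawn. Conditionally on these points, $w_0+2^j(w_j-w_{j-1})$ has mean $w_J$. Its variance is at most
\[
\sum_{i=1}^J2^i\|w_i-w_{i-1}\|^2\le(1+\sqrt2)^2J\sigma^2\le6J\sigma^2 .
\]
The points $w_J$, $\xo$ and $x^\star$ lie in $\X$, and $\|w_J-\xo\|\le2^{-J/2}\sigma\le\rho\sigma/D$. Hence $\|w_J-x^\star\|^2\le\|\xo-x^\star\|^2+2\rho\sigma$. Projecting onto a ball that contains $x^\star$ does not increase the distance to $x^\star$. Therefore
\begin{equation}\label{eq:mlmc}
\E_j\|x_{k+1}-x^\star\|^2\le\|\xo-x^\star\|^2+2\rho\sigma+6J\sigma^2 .
\end{equation}

\emph{Step 4: counting iterations.}
Call an iteration \emph{full} if it ends with $\mu=\mu_{\min}$, and \emph{damped} otherwise. In a full iteration, $A_{k+1}=A_k/(1-\gamma)\ge e^{1/T}A_k$. In a damped iteration the while loop ends with $\|z-x_k\|\ge2\rho$. Then $\|\xo-x_k\|\ge\rho$, and so $\|w_0-x_k\|\ge\rho/2$.

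Let $N_k$ be the number of damped iterations before iteration $k$, and define
\[
\mathcal E_k=A_ke(y_k)+\frac12\|x_k-x^\star\|^2+\frac{\rho^2}8N_k .
\]
We keep $\mathcal E_k$ constant once the method has stopped. The function minimized in line 1 lies between $\varphi_\tau$ and $\varphi_\tau+LD^2/2$. Hence $e(y_0)\le LD^2$ and $\mathcal E_0\le D^2$. By \eqref{eq:onestep}, \eqref{eq:mlmc} and \eqref{eq:facts},
\[
\E\mathcal E_{k+1}-\E\mathcal E_k\le\rho\sigma+4J\sigma^2\le\frac{\rho^2}{30J}=\frac{D^2}{30TJ}.
\]
The final value of $\mathcal E_k$ thus has mean at most $\frac32D^2$. By Markov's inequality, it is at most $12D^2$ with probability at least $7/8$.

On this event there are at most $96T\le12TJ$ damped iterations. If the method performs all $15TJ$ iterations, then at least $3TJ$ of them are full, and the final weight is at least
\[
\frac{e^{3J}}{2L}\ge\frac{T^3}{2L}\ge\frac{24D^2}{\varepsilon}.
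\]
If it stops earlier, the same bound holds by the stopping rule. In both cases $e(\hat y)\le\varepsilon/2$. Since $\varphi\le\varphi_\tau\le\varphi+\varepsilon/2$, we conclude that $\varphi(\hat y)-\varphi^\star\le\varepsilon$. \qed

\subsection{Proof of Proposition~\ref{prop:prox}}

Write $M=M_V$ and $U=\max_\Lambda M$. The function $M$ is concave and upper semicontinuous, and it does not increase when $V$ grows. Since $x_0\in V$ and $c(\cdot,\lambda)$ is convex, its values lie between the infimum and the supremum of $\zeta c+h$. The maps $w_\lambda$, $d_\lambda$ and $b_\lambda$ are bounded, and they are continuous on the relative interior of $\Lambda$. The optimality condition for the weights gives
\begin{equation}\label{eq:Mid}
M(\lambda)=b_\lambda+h(w_\lambda,\lambda)-\la d_\lambda,w_\lambda\ra .
\end{equation}

The next lemma plays the role of the centroid inequality of \citet{grunbaum1960}.

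\begin{lemma}\label{lem:cut}
Consider a pass of the inner loop with temperature $\theta$. Suppose that $\Gamma>\delta>0$ and $\theta\le\min\{\delta/12,\ \delta^2/(24\beta D^2)\}$. Then $M^+=M_{V\cup\{v^+\}}$ satisfies $\int e^{M^+/\theta}\le e^{-1/3}\int e^{M/\theta}$.
\end{lemma}

\begin{proof}
The point $\bar\lambda$ lies in the relative interior of $\Lambda$. So $\zeta c(v^+,\cdot)$ has an affine majorant $\hat c$ that is exact at $\bar\lambda$. Put $Y(\lambda)=b_\lambda-\hat c(\lambda)-\la d_\lambda,v^+\ra$, so that $\E_\pi Y=\Gamma$. For $r\in\R$, we allow a negative weight on $v^+$ and define
\[
M^-(\lambda,r)=\inf\Bigl\{\zeta\sum_{v\in V}a_vc(v,\lambda)-t\bigl(\hat c(\lambda)+r\bigr)+h\Bigl(\sum_{v\in V}a_vv-tv^+,\lambda\Bigr)\Bigr\},
\]
where the infimum is over $t\ge0$ and $a\ge0$ with $\sum_va_v=1+t$. The function $M^-$ is jointly concave, nonincreasing in $r$, and at most $M$. Marginals of log-concave functions are log-concave \citep{prekopa1973}. Hence
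\[
\chi(r)=\int e^{M^-(\cdot,r)/\theta}\Big/\int e^{M/\theta}
\]
is log-concave and nonincreasing.

Linearize $h(\cdot,\lambda)$ at $w_\lambda$ and use \eqref{eq:Mid}. This shows that the expression under the infimum is at least $M(\lambda)+t(Y(\lambda)-r)$. So $M^-(\lambda,r)=M(\lambda)$ whenever $Y(\lambda)\ge r$, and therefore $\chi(r)\ge\pi(Y\ge r)$. In particular $\chi(\Gamma)>0$. As $\delta<\Gamma$, the function $\ln\chi$ has a supergradient $-k\le0$ at $\delta$, and
\[
\pi(Y\ge r)\le\chi(\delta)e^{-k(r-\delta)}\qquad\text{for all }r\in\R .
\]
If $k=0$, letting $r\to-\infty$ gives $\chi(\delta)=1$. Otherwise $Y'=k(Y-\delta)-\ln\chi(\delta)$ satisfies $\pi(Y'\ge r)\le e^{-r}$, so $-\ln\chi(\delta)\le\E_\pi Y'\le1$. In both cases $\chi(\delta)\ge1/e$.

Now let $t=\min\{1,\delta/(2\beta D^2)\}$, so that $t\delta/2-\beta t^2D^2/2\ge t\delta/4\ge3\theta$. Fix $\lambda$, and let $a$ be optimal weights for $M(\lambda)$.
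\begin{itemize}
\item If $Y(\lambda)\ge\delta/2$, use the weights $(1-t)a$ on $V$ and $t$ on $v^+$. They give $M^+(\lambda)\le M(\lambda)-tY(\lambda)+\beta t^2D^2/2\le M(\lambda)-3\theta$.
\item If $Y(\lambda)<\delta/2$, use the weights $(1+t)a$ on $V$ and $-t$ on $v^+$. They give $M^-(\lambda,\delta)\le M(\lambda)+t(Y(\lambda)-\delta)+\beta t^2D^2/2\le M(\lambda)-3\theta$.
\end{itemize}
Thus $e^{M^+/\theta}+e^{M^-(\cdot,\delta)/\theta}\le(1+e^{-3})e^{M/\theta}$ on $\Lambda$. Integrating this inequality proves the lemma, because $1+e^{-3}-e^{-1}<e^{-1/3}$.
\end{proof}

We also need two standard estimates; compare \citet{kalai2006}. Let $Z(t)=\int e^{t(M-U)/\theta}$. Shrinking $\Lambda$ by a factor $t\in(0,1]$ towards a maximizer of $M$ and using concavity gives $Z(1)\ge t^nZ(t)$. Differentiating at $t=1$ gives the first estimate below, and taking $t=\eta/B$ gives the second:
\begin{equation}\label{eq:gibbs}
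\E_\pi M\ge U-n\theta,\qquad 0\le-\ln Z(1)\le\frac\eta\theta+n\ln\frac B\eta .
\end{equation}

\emph{Correctness.}
At the end of stage $j$ we have $\Gamma\le\eta_j/2$ and $n\theta_j\le\eta_j/2$. For $x\in\X$, Jensen's inequality, \eqref{eq:Mid}, the choice of $v^+$ and \eqref{eq:gibbs} give
\begin{align*}
Q(x)&\ge\zeta c(x,\bar\lambda)+\E_\pi h(x,\lambda)\\
&=\zeta c(x,\bar\lambda)+\la\bar d,x\ra+\E_\pi\bigl[M(\lambda)-b_\lambda\bigr]+\frac\beta2\E_\pi\|x-w_\lambda\|^2\\
&\ge\E_\pi M-\Gamma+\frac\beta2\|x-\E_\pi w_\lambda\|^2\;\ge\;U-\eta_j+\frac\beta2\|x-\E_\pi w_\lambda\|^2 .
\end{align*}
By the minimax theorem, $U=\min_a\max_\lambda\Psi(a,\lambda)$. By the convexity of $c(\cdot,\lambda)$, the minimizing weights satisfy $Q(\sum_va_vv)\le U$. For $j=S$ these facts prove \eqref{eq:prox}. They also show that $U\ge\min_\X Q$ at all times, and that $U\le\min_\X Q+2\eta_j$ at the start of stage $j$. For $j=1$ the last claim holds because $2\eta_1\ge B$.

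\emph{Number of calls.}
We follow the potential $-\ln Z(1)=U/\theta-\ln\int e^{M/\theta}$. It does not decrease when $\theta$ is lowered between stages. Suppose that $k_j$ points are added in stage $j$. Lemma~\ref{lem:cut} applies to each of them with $\delta=\eta_j/2$, while $U$ drops by at most $2\eta_j$ during the stage. So the potential grows by at least $k_j/3-2\eta_j/\theta_j$. By \eqref{eq:gibbs},
\[
\sum_{j=1}^Sk_j\le\frac{3\eta}{\theta_S}+3n\ln\frac B\eta+6\sum_{j=1}^S\Bigl(24n+\frac{96\beta D^2}{\eta_j}\Bigr)=\cO\Bigl(\frac{\beta D^2}\eta+nS\Bigr).
\]
The same argument applies to every partial run, so each stage terminates. Each stage makes one further call, which adds no point. \qed

\subsection{Proof of Corollary~\ref{cor:total}}

(a) We claim that $B=W+8LD^2$ is valid in every call to InexactProx. Let $\mathcal L(x,\lambda)=\la\lambda,\ff(x)\ra+c(x,\lambda)$. The function $\la\lambda,\bg(x)\ra+(1-\gamma)c(y_k,\lambda)+\gamma c(x,\lambda)$ lies between $\mathcal L((1-\gamma)y_k+\gamma x,\lambda)$ and $(1-\gamma)\mathcal L(y_k,\lambda)+\gamma\mathcal L(x,\lambda)$. So its oscillation is at most $W$.

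Linearization adds at most $\ell D^2/2$, and the entropy at most $\varepsilon/2$. The term $\la d_t,x\ra$ adds at most $2\ell D^2$, since $\|d_t\|\le2\ell D$. The quadratic terms add at most $4LD^2+\ell D^2/2$, since $\mu\le2L$ and $\|x-x_k\|\le2D$. In the initial call the oscillation is at most $W+LD^2+\varepsilon/2$. This proves the claim.

All tolerances satisfy $\varepsilon/T^{\cO(1)}\le\eta\le LD^2$, so $\log(2B/\eta)=\cO(\log(TW/\varepsilon))$. It remains to sum the bound of Proposition~\ref{prop:prox} over the calls counted in Theorem~\ref{thm:main}.

(b) Every subproblem now has the form $F_\tau(\mathbf Ax+b)+r(x)$, where $r$ is a quadratic with Hessian $\beta I$. We apply the conditional gradient subsolver of \citet[Algorithm 3 and Theorem 5.1]{vladarean2023}, started at $x_0$; its analysis does not depend on the starting point. After $\cO(1+\beta D^2/\eta)$ oracle calls it returns $x^+\in\X$ such that
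\[
F_\tau(\mathbf Ax^++b)+\la\nabla r(x^+),x^+-x\ra\le F_\tau(\mathbf Ax+b)+\eta\qquad\text{for all }x\in\X .
\]
This is \eqref{eq:prox} with $\tilde x=x^+$. Summing over the calls and using Theorem~\ref{thm:main} gives $\cO(T^3J^5)$ oracle calls in expectation. \qed

\end{document}
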